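# Sharp Conditions for the Consistency of Hospital-level Demand Intervals when Regional Demand Can Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DICE model of Yang, Zhang, Glynn and Scheinker converts a regional forecast of patient demand into a hospital-level prediction interval. Its estimators of the forecast error parameters are known to be consistent when the mean regional demand $\lambda_i$ is bounded away from zero. We determine how much demand is needed. New closed-form estimators of the parameters that enter the interval are consistent whenever $\sum_i\min(\lambda_i,1)/\log^2(i+1)=\infty$, and no estimator allows the weights in this series to be of larger order. If at least $s$ of $n$ days are expected to have a patient, the minimax squared error for the variance of the log forecast error is of order $1/s$ for unbiased forecasts and of order $\min\{1,\log^2(en/s)/s\}$ for biased ones. In the biased case the exact asymptotic constant is $1/(4\pi^2)$. We also find the minimax rate for the autocorrelation.

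## 1 Introduction

A hospital that plans its capacity from a regional forecast needs to know how far that forecast tends to miss. In DICE (Demand Intervals from Consistent Estimators) [1], the size of the miss is learned by comparing past forecasts with past regional counts. The mean demand may change arbitrarily from day to day. The main theorem of [1] is that three moment statistics, and with them the estimated error parameters, are consistent if the mean demand stays above a positive constant.

That condition excludes an epidemic that recedes, or a disease whose outbreaks are separated by ever quieter periods. The restriction is not only an artifact of the proof. Consider a region in which patients are so rare that two almost never appear on the same day or on consecutive days. Two of the three statistics in [1] are then zero, even though many patients may have been seen in total.

Such a history is still informative. Days with a patient favor a high true mean, whereas weighting days by their forecast also favors a large upward forecast error. The difference between these two weightings reveals the error variance. We turn this observation into estimators and show that they cannot be improved. Our contributions are the following.

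- We replace the condition $\inf_i\lambda_i>0$ by the divergence of a series, and show that the series has the best possible weights (Theorem 2).
- We find the minimax error for every history length $n$ and every expected number $s\ge2$ of days with a patient. Uniform consistency is possible exactly when $s\to\infty$ for unbiased forecasts, and exactly when $s/\log^2n\to\infty$ for biased forecasts. For biased forecasts we also obtain the exact constant (Theorems 1 and 3).
- We show that the autocorrelation requires a lower bound on demand, give the exact order of the dependence on that bound, and transfer the error bounds to the prediction intervals (Theorem 4 and Corollary 5).

## 2 Literature

The closest work is [1]; we refer to its arXiv version. It gives a sufficient condition for consistency and no lower bound. We know of no later weakening of that condition and no minimax result for this model. Other single-hospital forecasts, such as [2], use different models. Minimax theory for mixed Poisson counts, such as [3], concerns the mixing density and has no forecast as a second observation.

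The daily means are incidental parameters in the sense of Neyman and Scott [4], and the log forecast is a measurement of the log mean with Gaussian error. Unbiased estimating equations for such models include the conditional score [5] and the corrected score [6, 7]. These are usually analyzed with a known error variance; see [8] for the Poisson case and [9] for a treatment of unknown variance. Our basic identity combines the Gaussian tilting behind the corrected score with the Poisson identity of Robbins [10] and Chen [11]. What is new here is the analysis for arbitrary, possibly vanishing means, together with the matching lower bounds.

We borrow three further ideas. Hiding a change of error variance in a Gaussian component of the latent variable goes back to Reiersøl [12]. The squared-sine density minimizes Fisher information on an interval, and its score is a tangent; see Huber [13] and Bickel [14]. Fisher information is converted to risk by the van Trees inequality [15].

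## 3 Setting

We use the model of the consistency theorem in [1], writing $i=1,\dots,n$ for the day labelled $-i$ there. The regional counts $N_i$ are independent Poisson variables with unknown nonrandom means $\lambda_i>0$. The forecasts are
$$F_i=\lambda_ie^{-Y_i},$$
where $(Y_i)$ is a stationary Gaussian AR(1) sequence, independent of the counts, with mean $m$, variance $v>0$ and lag-one correlation $\rho\in(-1,1)$. The innovation parameters of [1] are $\mu=m(1-\rho)$ and $\sigma^2=v(1-\rho^2)$. The forecasts are *unbiased* if $\mathbb Ee^{Y_i}=1$, that is, if $m=-v/2$. Put
$$\theta=(m,v,\rho),\qquad \kappa=e^{m-v/2},\qquad \gamma=\rho v .$$

Given the regional counts and forecasts, the hospital's acute care counts $A_i$ are independent binomials with parameters $(N_i,p)$. Intensive care counts are treated in the same way. The hospital counts carry no further information on $\theta$. The DICE plug-in interval depends on $\theta$ only through $(m,v)$.

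We measure the amount of demand by
$$a_i=P(N_i\ge1)=1-e^{-\lambda_i},\qquad S=\sum_{i=1}^na_i .$$
Thus $S$ is the expected number of days with a patient, and $\frac12\min(\lambda_i,1)\le a_i\le\min(\lambda_i,1)$. For $2\le s<n$ let
$$\Lambda(n,s)=\{\lambda\in(0,\infty)^n:S\ge s\},\qquad L=\log(en/s).$$

Fix $0<v_-<v_+$, $M\ge v_+/2$ and $0<\rho_+<1$. Let
$$\Theta=[-M,M]\times[v_-,v_+]\times[-\rho_+,\rho_+],$$
and let $\Theta_0$ be its unbiased part. For a parameter $t$, the minimax risk is
$$\mathcal R_t(\Theta,\Lambda)=\inf_{\check t}\ \sup_{\theta\in\Theta,\ \lambda\in\Lambda}\mathbb E|\check t-t|^2 ,$$
where the infimum is over all estimators. Constants $C$, and the constants implicit in $\asymp$, depend only on $\Theta$ unless we say otherwise. All proofs are in the Appendix.

## 4 Unbiased Forecasts with Log-normal Errors

Our estimators use four observable quantities:
$$D_i=I(N_i\ge1),\qquad W_i=\frac{F_i}{N_i+1},\qquad V_i=\log W_i,\qquad U_i=\log\frac{F_i}{\max(N_i,1)} .$$
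For every $\theta$, every $\lambda$ and every function $h$ for which the expectations exist,
$$\mathbb E[D_ih(U_i)]=\kappa\,\mathbb E[W_ih(V_i-v)],\tag{4.1}$$
$$\mathbb E[D_ih(V_{i+1})]=\kappa\,\mathbb E[W_ih(V_{i+1}-\gamma)].\tag{4.2}$$
Taking $h=1$ suggests
$$\hat\kappa=\sum_{i=1}^nD_i\Big/\sum_{i=1}^nW_i .$$
For unbiased forecasts $\kappa=e^{-v}$, so this one ratio determines both $v$ and $m$. Whenever an estimator is undefined, for example because no patient was seen, we assign it an arbitrary fixed value.

**Theorem 1.** *For all $2\le s<n$,*
$$\mathcal R_v(\Theta_0,\Lambda(n,s))\asymp 1/s .$$
*The rate is attained by $-\log\hat\kappa$, projected onto $[v_-,v_+]$.*

## 5 Biased Forecasts with Log-normal Errors

When the bias is unknown, we also use (4.1) and (4.2) with $h(x)=x$.

*Algorithm 1.*

1. Choose weights $w_i>0$ and compute $\hat\kappa$.
2. Compute
$$\hat v=\frac{\sum_{i\le n}w_i(\hat\kappa W_iV_i-D_iU_i)}{\hat\kappa\sum_{i\le n}w_iW_i},\qquad \hat\gamma=\frac{\sum_{i<n}w_i(\hat\kappa W_i-D_i)V_{i+1}}{\hat\kappa\sum_{i<n}w_iW_i}.$$
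3. Set $\hat m=\log\hat\kappa+\hat v/2$, $\hat\rho=\hat\gamma/\hat v$, $\hat\mu=\hat m(1-\hat\rho)$ and $\hat\sigma^2=\hat v(1-\hat\rho^2)$.

In statements about risk over $\Theta$, each of $\hat v,\hat m,\hat\rho$ is projected onto its range as soon as it is computed. The next result needs no projection. As in [1], it concerns one fixed sequence of means.

**Theorem 2.**

*(a) Take $w_i=1/\log^2(i+1)$. If*
$$\sum_{i=1}^\infty\frac{\min(\lambda_i,1)}{\log^2(i+1)}=\infty,\tag{5.1}$$
*then $(\hat m,\hat v)\to(m,v)$ in probability for every $\theta$. If in addition*
$$\text{there is a }K<\infty\text{ with }\lambda_i\ge(i+1)^{-K}\text{ for all }i,\tag{5.2}$$
*then $(\hat\mu,\hat\sigma^2,\hat\rho)\to(\mu,\sigma^2,\rho)$ in probability.*

*(b) Let $r_i>0$ satisfy $r_i\log^2(i+1)\to\infty$. No estimator of $v$ is consistent for all $\theta\in\Theta$ and all sequences that satisfy (5.2) and $\sum_ir_i\min(\lambda_i,1)=\infty$.*

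Both (5.1) and (5.2) hold when $\inf_i\lambda_i>0$.

## 6 Biased Forecasts: The Smallest Possible Estimation Error

**Theorem 3.**

*(a) For all $2\le s<n$,*
$$\mathcal R_v(\Theta,\Lambda(n,s))\asymp\mathcal R_m(\Theta,\Lambda(n,s))\asymp\min\{1,L^2/s\}.$$
*Algorithm 1 with $w_i=1$, which does not use $s$, attains these rates.*

*(b) If $L\to\infty$ and $s/L^2\to\infty$, then*
$$\mathcal R_v(\Theta,\Lambda(n,s))\sim\frac{L^2}{4\pi^2s},\qquad \mathcal R_m(\Theta,\Lambda(n,s))\sim\frac{L^2}{16\pi^2s}.$$

As $n\to\infty$, the condition $s/L^2\to\infty$ is equivalent to $s/\log^2n\to\infty$. The latter is therefore necessary and sufficient for uniform consistency.

The intuition is that (4.1) makes $v$ a location shift, observed through about $s$ patients. Their log means can be spread over an interval of length about $L$, and a density on such an interval can have Fisher information as small as $4\pi^2/L^2$. The following algorithm uses an approximation to the score of that density.

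*Algorithm 2.*

1. Take the bounded increasing function $\psi$ of Appendix A.3, a modification of $\tan(\pi(t+\frac12))$.
2. Let $\tilde v$ minimize $|G(x)|$ over $[v_-,v_+]$, where
$$G(x)=\frac{\sum_iW_i\,\psi((V_i-x)/L)}{\sum_iW_i}-\frac{\sum_iD_i\,\psi(U_i/L)}{\sum_iD_i}.$$
3. Let $\tilde m$ be the projection of $\log\hat\kappa+\tilde v/2$ onto $[-M,M]$.

The function $G$ is decreasing, so Step 2 is a bisection. For each $\varepsilon>0$, a suitable $\psi$ attains the constants in Theorem 3(b) to within a factor $1+\varepsilon$.

The autocorrelation behaves differently, because the days next to a busy day may be extremely quiet. Let
$$\Lambda(n,s,H)=\{\lambda\in\Lambda(n,s):\min_i\lambda_i\ge e^{-H}\}.$$

**Theorem 4.** *For $2\le s\le n/3$ and $H\ge2\log n$,*
$$\mathcal R_\rho(\Theta,\Lambda(n,s,H))\asymp\mathcal R_{(\mu,\sigma^2,\rho)}(\Theta,\Lambda(n,s,H))\asymp\min\{1,H^2/s\}.$$
*The same holds for $\Theta_0$. Algorithm 1 with $w_i=1$ attains the rate.*

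With no lower bound on demand, $\rho$ therefore cannot be estimated uniformly when $s\le n/3$, although the prediction interval can. With the bound $\lambda_i\ge n^{-K}$, $K\ge2$, all three parameters of [1] have the threshold $s/\log^2n\to\infty$.

## 7 Prediction Intervals and Examples

### 7.1 Prediction Intervals

For a forecast value $f>0$, let $\Pi_f$ be the mixed Poisson law with mean $pfe^Y$, where $Y\sim N(m,v)$. The DICE interval $\mathcal J_\delta(f)$ with known parameters is the equal-tailed interval of $\Pi_f$, with at most $\delta/2$ in each tail.

Suppose $p\ge p_->0$, and let $\hat p$ be $\sum A_i/\sum N_i$, projected onto $[p_-,1]$. Define $\hat\Pi_f$ and $\hat{\mathcal J}_\delta(f)$ by substituting $\hat p$ and the estimates of Algorithm 1 with $w_i=1$. Let
$$\Delta=\sup_{f>0}\|\hat\Pi_f-\Pi_f\|_{TV}.$$

**Corollary 5.** *Uniformly over $\Theta$ and $\Lambda(n,s)$, $\mathbb E\Delta^2\le CL^2/s$, where $C$ may also depend on $p_-$. Over $\Theta_0$, the estimator of Theorem 1 gives $\mathbb E\Delta^2\le C/s$. If $2\varepsilon<\min(\delta,1-\delta)$, then on the event $\Delta\le\varepsilon$,*
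$$\mathcal J_{\delta+2\varepsilon}(f)\subseteq\hat{\mathcal J}_\delta(f)\subseteq\mathcal J_{\delta-2\varepsilon}(f)\qquad\text{for all }f>0 .$$

### 7.2 Examples

*Slowly vanishing demand.* Let $\lambda_i=i^{-\alpha}$ with $\frac12<\alpha<1$. The second and third statistics of [1] are the averages of $N_i(N_i-1)/F_i^2$ and $N_iN_{i+1}/(F_iF_{i+1})$. Since $\sum\lambda_i^2<\infty$, the Borel–Cantelli lemma shows that only finitely many of these terms are nonzero. Both statistics converge almost surely to zero instead of to their positive means. By Theorem 4, Algorithm 1 estimates $(\mu,\sigma^2,\rho)$ with squared error $O(n^{\alpha-1}\log^2n)$.

*Very few patients.* Let $\lambda_i=\log(i+1)/i$. Only about $\frac12\log^2n$ patients are expected in $n$ days. Conditions (5.1) and (5.2) hold, so all three parameters are estimated consistently. This does not conflict with Theorem 3, which concerns the worst case for each $n$.

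## 8 Conclusions

Consistent estimation in DICE does not require demand to stay away from zero. For biased forecasts, the threshold is about $\log^2n$ days with a patient, and closed-form estimators achieve it. Knowing that the forecast is unbiased removes the logarithm entirely.

The identities (4.1) and (4.2) rely on Gaussian log errors that are independent of the counts, and we have not studied departures from that model. Corollary 5 controls the effect of estimation on the DICE interval. It does not address the calibration of the interval with known parameters, or the bootstrap correction of [1].

## Appendix

Throughout, $b_i=\log a_i\le0$.

### A.1 Identities, moments and variances

*Proof of (4.1) and (4.2).* Write
$$\kappa W_i=\kappa e^{-Y_i}\cdot\frac{\lambda_i}{N_i+1}.$$
The first factor has mean one. Reweighting by it shifts each $Y_j$ by $-\mathrm{Cov}(Y_i,Y_j)$, and so multiplies $F_i$ by $e^v$ and $F_{i+1}$ by $e^\gamma$. For the second factor, $\lambda_iP(N_i=k)/(k+1)=P(N_i=k+1)$ gives
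$$\mathbb E\Big[\frac{\lambda_i}{N_i+1}\,g(N_i+1)\Big]=\mathbb E[D_i\,g(N_i)].$$
Since $N_i$, $N_{i+1}$ and $Y$ are independent, both identities follow. ∎

The same calculation gives
$$\kappa\,\mathbb E(W_i\mid Y_i)=a_i\kappa e^{-Y_i},\qquad \kappa\,\mathbb EW_i=a_i,\qquad \kappa\,\mathbb E[D_iW_i]=P(N_i\ge2)\le a_i^2 .\tag{A.1}$$
The last inequality holds because a sum of two independent exponential variables is at most $\lambda_i$ only if each of them is.

**Lemma 1.** *For all integers $j,k\ge0$ and all $i,i'$,*
$$\mathbb E\big[W_i^j\,|V_{i'}-b_{i'}|^k\big]\le C_{j,k}\,a_i^j,\qquad \mathbb E\big[D_i|U_i-b_i|^k\big]\le C_k\,a_i .$$

*Proof.* We have $W_i/a_i=e^{V_i-b_i}=X_ie^{-Y_i}$, where $X_i=\lambda_i/(a_i(N_i+1))$. Each positive or negative integer moment of $X_i$ is bounded uniformly in $\lambda_i$. For $\lambda_i\le1$ this holds because $1\le\lambda_i/a_i\le2$ and $N_i$ has bounded moments. For $\lambda_i>1$ we have $\frac12\le a_i\le1$, $\mathbb E(N_i+1)^k\le C_k\lambda_i^k$, and
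$$\mathbb E(N_i+1)^{-k}\le k!\,\mathbb E\frac1{(N_i+1)\cdots(N_i+k)}\le\frac{k!}{\lambda_i^k}.$$
Hence $\mathbb Ee^{k|V_i-b_i|}\le C_k$. The first claim follows by Cauchy–Schwarz, and the second follows from the first by (4.1). ∎

**Lemma 2.** *If $G_i$ is a function of $(N_i,Y_i,N_{i+1},Y_{i+1})$, then $\mathrm{Var}\sum G_i\le C\sum\mathbb EG_i^2$. If $G_i$ is a function of $(N_i,Y_i)$, then*
$$\mathrm{Var}\sum G_i\le\sum\mathbb EG_i^2+C\sum\mathbb E\big[\mathbb E(G_i\mid Y_i)^2\big].$$

*Proof.* Gebelein's inequality [16] states that square-integrable functions of two jointly normal variables with correlation $r$ have correlation at most $|r|$ in absolute value. For $j\ge i+2$, the Markov property gives
$$\mathrm{Cov}(G_i,G_j)=\mathrm{Cov}\big(\mathbb E(G_i\mid Y_{i+1}),\mathbb E(G_j\mid Y_j)\big).$$
Thus $|\mathrm{Cov}(G_i,G_j)|\le\rho_+^{\,j-i-1}(\mathbb EG_i^2+\mathbb EG_j^2)/2$. This bound also holds for $j=i+1$, and summing it proves the first claim. For the second, use $\mathrm{Cov}(G_i,G_j)=\mathrm{Cov}(\mathbb E(G_i\mid Y_i),\mathbb E(G_j\mid Y_j))$ for $i\ne j$ in the same way. ∎

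### A.2 Upper bounds for Algorithm 1

Put
$$T=\sum_{i\le n}w_ia_i,\quad Q=\sum_{i\le n}w_i^2a_i(1+b_i^2),\quad T'=\sum_{i<n}w_ia_i,\quad Q'=\sum_{i<n}w_i^2a_i(1+b_{i+1}^2).$$

**Lemma 3.** *For every $\lambda$ and every $\theta\in\Theta$,*
$$\mathbb E\min\{1,\log^2(\hat\kappa/\kappa)\}\le\frac CS,\qquad \mathbb E\min\{1,(\hat v-v)^2\}\le\frac{CQ}{T^2},\qquad \mathbb E\min\{1,(\hat\gamma-\gamma)^2\}\le\frac{CQ'}{T'^2}.$$

*Proof.* By (A.1) and Lemmas 1 and 2, both $\sum D_i$ and $\kappa\sum W_i$ have mean $S$ and variance at most $CS$. Let $\Omega_0$ be the event that both lie in $[S/2,2S]$, so that $P(\Omega_0^c)\le C/S$. On $\Omega_0$ the ratio $R=\kappa/\hat\kappa$ lies in $[\frac14,4]$, and
$$\mathbb E[(R-1)^2;\Omega_0]\le \frac4{S^2}\,\mathbb E\Big(\kappa\sum W_i-\sum D_i\Big)^2\le \frac CS .$$
This proves the first bound.

By (4.1), the sums $\kappa\sum w_iW_i(V_i-v)$ and $\sum w_iD_iU_i$ have the same mean $\zeta$. Write them as $\zeta+\Delta_1$ and $\zeta+\Delta_2$. Then
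$$\hat v-v=\frac{\Delta_1-R\Delta_2+(1-R)\zeta}{\kappa\sum w_iW_i}.$$
Lemmas 1 and 2 give $\mathbb E\Delta_1^2+\mathbb E\Delta_2^2\le CQ$. Lemma 1 and Cauchy–Schwarz give
$$|\zeta|\le C\sum w_ia_i(1+|b_i|)\le C\sqrt{SQ}.$$
So the numerator has second moment at most $CQ$ on $\Omega_0$.

The denominator has mean $T$ and variance at most $CQ$. It is therefore below $T/2$ with probability at most $CQ/T^2$. Finally $T^2\le SQ$, so $P(\Omega_0^c)\le CQ/T^2$. This proves the second bound.

For the third, use (4.2) and the sums $\kappa\sum_{i<n}w_iW_i(V_{i+1}-\gamma)$ and $\sum_{i<n}w_iD_iV_{i+1}$. Because $D_i$ and $V_{i+1}$ are independent, $\mathbb E[D_iV_{i+1}^2]\le Ca_i(1+b_{i+1}^2)$. Every step above then holds with $T',Q'$ in place of $T,Q$. ∎

After projection, each squared error is at most a constant times the corresponding truncated one.

*Upper bound in Theorem 1.* This is the first bound of Lemma 3.

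*Upper bounds in Theorem 3(a).* Take $w_i=1$, so that $T=S$. The function $\log^2(ex)$ is concave on $[1,\infty)$. By Jensen's inequality,
$$\frac QS\le\sum_i\frac{a_i}S\log^2\frac e{a_i}\le\log^2\frac{en}S\le L^2 .$$
Lemma 3 now gives the bounds for $\hat v$ and $\hat m$.

*Upper bounds in Theorem 4.* With $w_i=1$ we have $T'\ge S-1\ge s/2$ and $|b_i|\le H+\log2$. Hence $Q'/T'^2\le CH^2/s$. Also $L\le H$. The projected estimates of $\rho,\mu,\sigma^2$ are bounded Lipschitz functions of $(\log\hat\kappa,\hat v,\hat\gamma)$, so the bounds follow.

*Proof of Theorem 2(a).* Any $\theta$ lies in some set $\Theta$. By (5.1), $T\to\infty$ and $S\to\infty$. If $a_i\ge(i+1)^{-2}$, then $w_ib_i^2\le4$. Otherwise $a_ib_i^2\le Ca_i^{3/4}\le C(i+1)^{-3/2}$, which is summable. The weights are bounded, so $Q\le C(T+1)$ and $Q/T^2\to0$. Under (5.2), $w_ib_{i+1}^2$ is bounded, so $Q'=O(T')$ and $Q'/T'^2\to0$. Lemma 3 and continuity finish the proof. ∎

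*Proof of Corollary 5.* Except with probability $C/S$, we have $\sum N_i\ge\sum D_i\ge S/2$. Conditioning on the counts gives $\mathbb E(\hat p-p)^2\le C/S$.

The laws $\hat\Pi_f$ and $\Pi_f$ arise by applying one Markov kernel to $N(\log\hat p+\hat m,\hat v)$ and $N(\log p+m,v)$. Therefore
$$\Delta\le C(|\hat p-p|+|\hat m-m|+|\hat v-v|),$$
which gives both risk bounds. When $\Delta\le\varepsilon$, all tail probabilities of the two laws differ by at most $\varepsilon$, which gives the inclusions. ∎

### A.3 The upper bound in Theorem 3(b)

*The function $\psi$.* Fix $0<\omega<\omega_1<\pi$. Let $\psi_0$ be smooth, nondecreasing, constant outside a bounded interval on each side, and equal to $\tan(\omega_1(t+\frac12))$ on a neighborhood of $[-1,0]$. Put $\Psi=1+\sup|\psi_0|$.

Let $K_0>0$ be the constant in (A.4) below, which depends only on $\Theta$. Choose $\epsilon\in(0,1)$ so that $\omega(1+(|y|+\epsilon)^2)\le\omega_1(1+y^2)$ for all real $y$. Set
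$$\psi(t)=\psi_0(t)+\epsilon\tanh(2\omega K_0\Psi^2t/\epsilon).$$
Then $|\psi|\le\Psi$, $\psi'>0$, and $\psi'$ and $\psi''$ are bounded. Near $[-1,0]$ we have $\psi_0'=\omega_1(1+\psi_0^2)\ge\omega(1+\psi^2)$. Near $0$ the second term of $\psi$ has derivative at least $\omega K_0\Psi^2$. So for some $\eta>0$,
$$\psi'(t)\ge\omega(1+z(t))\ \text{ on }[-1-\eta,0],\qquad\text{where } z(t)=\psi(t)^2+K_0\Psi^2I(t\ge-\eta).\tag{A.2}$$

In the rest of this subsection, $C$ may depend on $\psi$. The symbol $o(1)$ refers to $L\to\infty$ and is uniform in $s$, $\lambda\in\Lambda(n,s)$ and $\theta\in\Theta$.

*The slope of $G$.* Let $t_i=b_i/L\le0$, and let $\nu$ be the probability measure with mass $a_i/S$ at $t_i$. Put $\bar z=\int z\,d\nu$ and $d=\int\psi'\,d\nu$. Since
$$\nu(-\infty,-1-\eta)\le ne^{-(1+\eta)L}/s\le e^{-\eta L},$$
(A.2) gives $d\ge\omega(1+\bar z)-o(1)$.

Consider the four sums
$$\sum D_i,\qquad \kappa\sum W_i,\qquad \kappa\sum W_i\psi'(t_i),\qquad \kappa\sum W_i(|V_i-b_i|+v_+).$$
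Their means are $S$, $S$, $Sd$ and at most $CS$. By Lemmas 1 and 2, their variances are at most $CS$. Let $\Omega$ be the event that each is within $S/\sqrt L$ of its mean. Then $P(\Omega^c)\le CL/S$.

For $x\in[v_-,v_+]$,
$$\psi'((V_i-x)/L)\ge\psi'(t_i)-C(|V_i-b_i|+v_+)/L .$$
On $\Omega$ it follows that $-LG'(x)\ge d-o(1)$ throughout this interval. Also $|G(\tilde v)-G(v)|\le|G(v)|$: either $G(\tilde v)=0$, or $G$ has constant sign on the interval and $|G(\tilde v)|\le|G(v)|$. Hence, on $\Omega$,
$$|\tilde v-v|\le\frac{L\,|G(v)|}{\omega(1+\bar z)-o(1)} .\tag{A.3}$$

*The size of $G(v)$.* Let $\bar\psi=S^{-1}\sum\mathbb E[D_i\psi(U_i/L)]$, and put
$$E_1=\kappa\sum W_i\big(\psi((V_i-v)/L)-\bar\psi\big),\qquad E_2=\sum D_i\big(\psi(U_i/L)-\bar\psi\big).$$
Both have mean zero by (4.1), and both have variance at most $CS$. Since $G(v)=E_1/(\kappa\sum W_i)-E_2/\sum D_i$, on $\Omega$ we have
$$S|G(v)|\le|E_1-E_2|+o(1)(|E_1|+|E_2|).$$
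Therefore $S^2\,\mathbb E[G(v)^2;\Omega]\le\mathrm{Var}(E_1-E_2)+o(S)$.

Let $G_i$ be the $i$th summand of $E_1-E_2$. Using $|\psi-\bar\psi|\le2\Psi$ and (A.1),
$$\mathbb EG_i^2\le\mathbb E\big[D_i(\psi(U_i/L)-\bar\psi)^2\big]+4\Psi^2(\kappa^2\mathbb EW_i^2+2a_i^2),$$
$$|\mathbb E(G_i\mid Y_i)|\le2\Psi a_i(1+\kappa e^{-Y_i}).$$
Lemma 1 and the second part of Lemma 2 give
$$\mathrm{Var}(E_1-E_2)\le\sum\mathbb E\big[D_i(\psi(U_i/L)-\bar\psi)^2\big]+K_0\Psi^2\sum a_i^2,\tag{A.4}$$
where $K_0$ does not depend on $\psi$.

The first sum in (A.4) is at most $\sum\mathbb E[D_i\psi(U_i/L)^2]$. By Lemma 1 and the Lipschitz continuity of $\psi^2$, this is at most $S\int\psi^2d\nu+CS/L$. For the second sum,
$$\sum a_i^2=S\int e^{Lt}\,d\nu\le S\big(\nu[-\eta,0]+e^{-\eta L}\big).$$
Hence $\mathrm{Var}(E_1-E_2)\le S(\bar z+o(1))$.

*Conclusion.* The quantity $\bar z$ is bounded, and $\bar z/(1+\bar z)^2\le\frac14$. So (A.3) yields
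$$\mathbb E(\tilde v-v)^2\le\frac{L^2}S\Big(\frac{\bar z}{\omega^2(1+\bar z)^2}+o(1)\Big)+\frac{CL}S\le\frac{L^2}s\Big(\frac1{4\omega^2}+o(1)\Big).$$
Next,
$$|\tilde m-m|\le\tfrac12|\tilde v-v|+C\min\{1,|\log(\hat\kappa/\kappa)|\}.$$
By Lemma 3, the last term has second moment $O(1/s)=o(L^2/s)$. This gives the bound for $\tilde m$ with an extra factor $\frac14$. Letting $\omega\uparrow\pi$ completes the proof. ∎

### A.4 Lower bounds for $v$ and $m$

The density $\phi_\tau(x)=(2/\tau)\sin^2(\pi x/\tau)$ on $[0,\tau]$ has Fisher information $\int\phi_\tau'^2/\phi_\tau=4\pi^2/\tau^2$.

We use the van Trees inequality [15] in the following form. Suppose the data have a density that is continuously differentiable in $v$, with a mean-zero score and Fisher information at most $\mathcal I$. Give $v$ the prior $\phi_{v_+-v_-}(v-v_-)$. Then every estimator has Bayes squared error at least $1/(\mathcal I+\mathcal I_0)$, where $\mathcal I_0=4\pi^2/(v_+-v_-)^2$.

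*A prior on demand.* Take $\rho=0$ and $m=\beta v$ with $\beta\in\{\frac12,-\frac12\}$. These parameters lie in $\Theta$, and in $\Theta_0$ when $\beta=-\frac12$.

Fix $c,\tau>0$. Let $\xi$ have density $ce^{-x}\phi_\tau(x-x_0)$, where $x_0$ is chosen to make the total mass one. Then $\mathbb Ee^\xi=c$. The support of $\xi$ has length $\tau$, so $ce^{-\tau}\le e^\xi\le ce^\tau$. With $u=v_++1-v$, draw
$$\log\lambda=\xi+Z,\qquad Z\sim N(-\beta u,u)\ \text{ independent of }\xi .$$
Then
$$\mathbb E\lambda=ce^{(1/2-\beta)u},\qquad\mathbb E\lambda^2\le Cc^2e^\tau .\tag{A.5}$$

**Lemma 4.** *Under this prior, one day's observation $(N,\log F)$ has Fisher information about $v$ at most*
$$\Big(\frac{4\pi^2}{\tau^2}+\big(\beta-\tfrac12\big)^2\Big)\mathbb E\lambda+\tfrac12\mathbb E\lambda^2 .$$

*Proof.* Let $g$ be the density of $\log\lambda$ and $f$ the density of $Y$. They satisfy
$$\partial_vf=\tfrac12f''-\beta f',\qquad\partial_vg=-\tfrac12g''-\beta g' .$$
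Let $P_k(y)$ be the Poisson probability of $k$ at mean $\lambda=e^y$, and let $j(y)=g(y)f(y-x)$. The density of $(N,\log F)$ at $(k,x)$ is $\int P_k(y)j(y)\,dy$. With primes denoting derivatives in $y$,
$$\partial_vj=\tfrac12j''-(g'f)'-\beta j' .$$
All these functions are smooth with Gaussian tails. We may therefore differentiate under the integral and integrate by parts:
$$\partial_v\int P_k\,j\,dy=\int\Big[\tfrac12P_k''+\Big(\frac{g'}g+\beta\Big)P_k'\Big]j\,dy .$$
Now $P_k'=(k-\lambda)P_k$ and $P_k''=((k-\lambda)^2-\lambda)P_k$. So the score is $\mathbb E(\Xi\mid N,F)$, where
$$\Xi=\Big(\frac{g'}g(\log\lambda)+\beta+\tfrac12\Big)(N-\lambda)+\tfrac12\big((N-\lambda)^2-N\big).$$
Given $\lambda$, the variables $N-\lambda$ and $(N-\lambda)^2-N$ are centered and uncorrelated, with variances $\lambda$ and $2\lambda^2$. In particular, the score has mean zero.

Put $\tilde g(y)=e^yg(y)/\mathbb E\lambda$, so that $\tilde g'/\tilde g=g'/g+1$. The Fisher information is at most
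$$\mathbb E\Xi^2=\mathbb E\lambda\int\Big(\frac{\tilde g'}{\tilde g}+\beta-\tfrac12\Big)^2\tilde g\,dy+\tfrac12\mathbb E\lambda^2 .$$
The density $\tilde g$ is the convolution of $\phi_\tau$ with a normal density. Convolution does not increase Fisher information, so $\int\tilde g'^2/\tilde g\le4\pi^2/\tau^2$. Since $\int\tilde g'=0$, the lemma follows. ∎

Draw $\lambda_1,\dots,\lambda_n$ independently from this prior. Let $\mathcal I$ bound the total Fisher information, uniformly in $v$. Estimators may be assumed to take values in $[v_-,v_+]$, so the van Trees inequality gives
$$\mathcal R_v\ge\frac1{\mathcal I+\mathcal I_0}-(v_+-v_-)^2\sup_vP_v(S<s).\tag{A.6}$$
Because $m=\beta v$, the same bound holds for $4\mathcal R_m$. Below we use $\lambda-\lambda^2/2\le1-e^{-\lambda}\le\lambda$.

*Lower bounds in Theorem 3.* For large $L$, take
$$\beta=\tfrac12,\qquad \tau=L-3\log L,\qquad c=(1+L^{-1/2})s/n .$$
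Then $ce^\tau\le2e/L^3$. By (A.5), $\mathbb E\lambda=c$ and $\mathbb E\lambda^2\le Cc/L^3$. Lemma 4 allows $\mathcal I=(4\pi^2+o(1))s/L^2$.

For large $L$ we also have $\mathbb ES\ge s(1+\frac12L^{-1/2})$ and $\mathrm{Var}\,S\le Cs/L^3$. Chebyshev's inequality gives $P_v(S<s)\le C/(L^2s)$. By (A.6),
$$\min(\mathcal R_v,4\mathcal R_m)\ge\frac1{(4\pi^2+o(1))s/L^2+\mathcal I_0}-\frac C{L^2s},$$
where $o(1)$ tends to zero as $L\to\infty$, uniformly in $s$. This proves the lower bounds in (b). It also proves those in (a) when $L$ exceeds a constant $L_0$.

If $L\le L_0$, fix any $\lambda\in\Lambda(n,s)$. The informative data are then $n$ independent $N(\beta v,v)$ variables, with total Fisher information at most $Cn\le Ce^{L_0}s$. The van Trees inequality gives a lower bound of order $1/s$, as required. ∎

*Lower bound in Theorem 1.* Take $\beta=-\frac12$, $\tau=1$ and $c=4s/n$. When $s/n$ is small, (A.5) and Lemma 4 give
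$$\mathcal I\le Cs,\qquad\mathbb ES\ge2s,\qquad\mathrm{Var}\,S\le Cs^2/n .$$
Hence $P_v(S<s)\le C/n$. By (A.6), the risk is at least of order $1/s$ once $s/n$ is below a small constant. For larger $s/n$, fix $\lambda$ as in the preceding paragraph. ∎

*Proof of Theorem 2(b).* Replacing $r_i$ by $\min(r_i,1)$ preserves the hypothesis and shrinks the class of sequences, so assume $r_i\le1$.

The numbers $x_i=i^{-1/2}/\log^2(i+1)$ tend to zero and have infinite sum. We can therefore choose disjoint finite sets $J_1,J_2,\dots$ such that
$$r_i\log^2(i+1)\ge2^k\ \text{ on }J_k,\qquad 2^{-k}\le\sum_{i\in J_k}x_i\le2^{1-k}.$$
Let $c_i=i^{-1/2}$ on these sets and $c_i=i^{-2}$ elsewhere. Then
$$\sum_i\frac{c_i}{\log^2(i+1)}<\infty,\qquad\sum_ir_ic_i=\infty .$$

Draw the $\lambda_i$ independently from the prior with $\beta=\frac12$, $c=c_i$ and $\tau=\frac14\log(i+1)$. By (A.5), $\mathbb E\lambda_i^2\le Cc_ii^{-1/4}$. By Lemma 4, the Fisher information in the first $n$ days is bounded uniformly in $n$ and $v$. So the Bayes risk of every estimator is bounded away from zero.

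On the other hand, $\mathbb E\min(\lambda_i,1)\ge c_i/2$ for large $i$. The variables $r_i\min(\lambda_i,1)$ are independent, lie in $[0,1]$ and have means with infinite sum, so their sum is infinite almost surely. Also $\lambda_i\ge(i+1)^{-9/4}e^{Z_i}$, so (5.2) holds almost surely by the Borel–Cantelli lemma.

An estimator consistent on the stated class would, after projection onto $[v_-,v_+]$, have Bayes risk tending to zero by dominated convergence. This is a contradiction. ∎

### A.5 The lower bound in Theorem 4

It suffices to bound $\mathcal R_\rho$ over $\Theta_0$. Fix $v=v_-$ and $m=-v/2$. We compare $\rho=\varrho$ with $\rho=-\varrho$, where
$$\varrho=\epsilon\min\{1,H/\sqrt s\}$$
and $\epsilon\le\min(\rho_+,\frac12)$ is a small constant.

Let $k=\lceil3s/2\rceil$ and $J=\{1,3,\dots,2k-1\}$. Since $s\le n/3$, we have $J\subseteq\{1,\dots,n\}$. Put $\lambda_i=\log3$ on $J$. Then $a_i=2/3$ on $J$, so $S\ge s$.

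The vector $Y_J$ has the same law under both signs, because all its lags are even. Given $Y_J$, the vector $Y_{J^c}-m$ is normal with some mean $e^\pm$ and a nonrandom covariance matrix $\Sigma^\pm$ whose diagonal entries are at most $v$. By the Markov property,
$$e_i^\pm=\frac{\pm\varrho\,(Y_{i-1}+Y_{i+1}-2m)}{1+\varrho^2}\quad\text{for even }i<2k-1,$$
$$e_i^\pm=(\pm\varrho)^{i-2k+1}(Y_{2k-1}-m)\quad\text{for }i>2k-1 .$$
Thus $\mathbb E|e^+-e^-|^2\le Cs\varrho^2$.

Under the sign $\pm$, draw $\log\lambda_{J^c}=\xi+Z$ independently of $Y$. Here the coordinates of $\xi$ are independent with density $\phi_{H/8}(x+7H/8)$, and $Z\sim N(0,\Sigma^\mp)$ is independent of $\xi$. Given $Y_J$, the vector $\log F_{J^c}$ is $\xi-e^\pm-m$ plus an independent $N(0,\Sigma^++\Sigma^-)$ vector. The two conditional laws therefore differ only by a shift.

The squared Hellinger distance between two translates of $\phi_\tau$ at distance $x$ is at most
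$$x^2\int\big((\sqrt{\phi_\tau})'\big)^2=\pi^2x^2/\tau^2 .$$
Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. So the two laws of $(F_1,\dots,F_n,N_J)$ are within total variation distance
$$\frac{8\pi}H\,\mathbb E|e^+-e^-|\le\frac{C\varrho\sqrt s}H\le C\epsilon .$$

The event $\max_i|Z_i|\le H/8$ fails with probability at most $2n\exp(-H^2/(128v))$. This tends to zero as $n\to\infty$, uniformly in $H\ge2\log n$. On this event, $e^{-H}\le\lambda_i\le e^{-5H/8}$ for $i\notin J$. Hence $\lambda\in\Lambda(n,s,H)$, and all counts outside $J$ are zero except with probability at most $ne^{-5H/8}\le n^{-1/4}$.

Condition both priors on this event. For small $\epsilon$ and $n\ge n_0$, the resulting laws $P_+$ and $P_-$ of the full data are within total variation distance $\frac12$. Every estimator $\check\rho$ then satisfies
$$\tfrac12\mathbb E_+(\check\rho-\varrho)^2+\tfrac12\mathbb E_-(\check\rho+\varrho)^2\ge\varrho^2\int\min(dP_+,dP_-)\ge\varrho^2/2 .$$
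This is the claimed bound.

For $n<n_0$, fix any admissible $\lambda$. The problem becomes estimation of $\rho$ from fewer than $n_0$ observed values of $Y$. Its minimax risk is bounded below by a positive constant that does not depend on $s$ or $H$. ∎
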